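# Regulating a Class of Mixed Linear Regressions: Exact Regret Laws under Hidden Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric mixed linear regression (MLR) can be identified from feedback data, but the known convergence theory needs more excitation than a good regulator can allow. In this paper we ask what the hidden labels cost when the loop is closed for minimum-variance regulation. For a minimum-phase system with $d$ unknown coefficients and Gaussian noise of variance $\sigma^2$, we determine the minimax regret together with its leading constant. For balanced labels and a known horizon $n$, it is asymptotic to $\sqrt2\,(d-1)\sigma^2\sqrt{n/\log n}$. For an unknown horizon, the constant $\sqrt2$ becomes $2$. The same laws hold for adversarial labels. The optimal regulator beats the usual order $\sqrt n$ by probing only when the noise has carried the regressor unusually far from the origin. For a mixing probability $p\ne\frac12$, the minimax regret is asymptotic to $(d-1)\sigma^2(2p-1)^{-2}\log n$, and it is attained by least squares without estimating any label.

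## 1. Introduction

Mixed linear regression describes data produced by several linear submodels when the active submodel is not recorded. Its basic case is the symmetric model

$$y_{n+1}=z_n\beta^{*\top}\phi_n+w_{n+1},\qquad z_n\in\{-1,1\}.\tag{1}$$

Liu, Liu and Guo (2025) studied (1) with $P(z_n=1)=p\neq\frac12$ and with regressors that may come from feedback. They estimate the direction of $\beta^*$ by least squares (LS) and its scale by an expectation-maximization (EM) step. Their estimate converges when $\lambda_{\min}(\sum_{k\le n}\phi_k\phi_k^\top)$ outgrows a power of $n$ with exponent above $2/3$.

Suppose that the feedback is meant to keep the output small. The excess output energy then satisfies

$$\sum_{k\le n}(\beta^{*\top}\phi_k)^2\ge\|\beta^*\|^2\lambda_{\min}\Big(\sum_{k\le n}\phi_k\phi_k^\top\Big),$$

so that excitation condition costs more than $n^{2/3}$. Moreover, successful regulation makes the two submodels indistinguishable. This raises the question of how well (1) can be regulated at all.

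Three lines of work are relevant.

*i) Identification of MLRs.* EM has been analyzed for independent Gaussian regressors (Balakrishnan et al., 2017; Kwon et al., 2021), and online EM for stationary ergodic regressors (Liu, Liu and Guo, 2023).

*ii) Self-tuning regulators.* Without hidden labels, our problem is that of Åström and Wittenmark (1973). Its logarithm law $(d-1)\sigma^2\log n$ goes back to Lai (1986), Lai and Wei (1987) and Guo (1995). Zhaobo Liu (2026a) proved it for the unmodified LS regulator with unknown input gain.

*iii) Square-root regret.* When the optimal action is uninformative, the typical regret is of order $\sqrt n$. This is known for linear quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022; Zhaobo Liu, 2026b) and, up to logarithms, for bandit phase retrieval (Lattimore and Hao, 2021). Sharp constants for an exploration trade-off are the subject of arXiv:2612.11287. Colin et al. (2022) concentrate exploration at the start of a known horizon. In a continuous-time episodic problem, Jia (2026) starts an experiment only at a rare observed state, an idea related to our probing rule.

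To our knowledge, none of these results determines even the order of the regret for (1). The contributions of this paper are the following.

- We construct a regulator with regret at most $(2+o(1))(d-1)\sigma^2\sqrt{n/\log n}$ for every non-anticipating label sequence. A known horizon improves the constant to $\sqrt2$.
- We prove that both constants are optimal, already for fair-coin labels and arbitrarily small open parameter sets.
- For $p\ne\frac12$, we show that hiding the labels multiplies the classical logarithm law by exactly $(2p-1)^{-2}$.

Section 2 describes the model and the regulators. Section 3 states the results, and Section 4 proves them. Section 5 gives an example, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The unit vectors are $\mathbf e_i$, and $\Pi_D$ selects a nearest point of $D$. Put

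$$\ell_n=\log(n+2),\qquad \gamma_n=\sqrt{n/\log n}.$$

The constants $c,C,C_q$ may change from line to line. They, and all $o(1)$ terms, are uniform over the admissible parameters and label sequences.

We write $X_n=\tilde O(a_n)$ if there is a $c$ such that $\|X_n\|_{L^q}\le C_qa_n\ell_n^c$ for every $q\ge1$. Events indexed by $n$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(n^{-q})$ for every $q$.

Three consequences of the Hölder and Markov inequalities are used without comment. First, $\tilde O$ bounds can be multiplied. Second, $X_n=\tilde O(a_n)$ implies $\|X_n\|\le a_nn^\eta$ w.o.p. for each $\eta>0$. Third, if $X_n=\tilde O(n^C)$, its part outside a w.o.p. event is smaller than every power of $n$ in every $L^q$.

### 2.2 Model Description

Consider (1) for $n\ge1$, with a scalar input $u_n$ and

$$\phi_n=(u_n,\psi_n^\top)^\top,\qquad \psi_n=(y_n,\dots,y_{n-r+1},u_{n-1},\dots,u_{n-r'})^\top,\qquad\psi_1=0.$$

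Here $r\ge1$, $r'\ge0$ and $\nu:=r+r'=d-1$. Write $\beta^*=b(1,\kappa^\top)^\top$ and

$$x_n=\beta^{*\top}\phi_n=b(u_n+\kappa^\top\psi_n).$$

A *regulator* chooses $u_n$ from the outputs up to time $n$ and its own random draws. It never observes the labels.

**Assumption 1.** The noises are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

**Assumption 2.** The labels are non-anticipating. That is, $z_n$ may depend on $\beta^*$, on an independent random seed, and on everything generated up to and including $u_n$.

We speak of *$p$-labels* when the $z_n$ are i.i.d., independent of the noises and draws, with $P(z_n=1)=p$. In that case we put $m=2p-1$. Let $\mathcal F_n$ be generated by the noises up to $w_n$ and by the labels and draws before time $n$.

If $\kappa$ is known, the input $u_n=-\kappa^\top\psi_n$ gives the minimum output variance $\sigma^2$. The *regret* is therefore

$$R_n=\sum_{k=1}^n(\mathbb Ey_{k+1}^2-\sigma^2)=\mathbb E\sum_{k=1}^nx_k^2 .$$

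After dividing all signals by $\sigma$, we take $\sigma=1$ in the algorithms and proofs.

For a shift matrix $S$ we have $\psi_{n+1}=S\psi_n+gy_{n+1}+fu_n$, where $g=\mathbf e_1$ and $f=\mathbf e_{r+1}$, or $f=0$ if $r'=0$. With $F=S-f\kappa^\top$, this becomes

$$\psi_{n+1}=F\psi_n+gw_{n+1}+(z_ng+f/b)x_n.\tag{2}$$

Let $\mathcal K$ be the open set of $\kappa$ for which $F$ has spectral radius below one and

$$\Sigma=\Sigma(\kappa)=\sum_{i\ge0}F^igg^\top (F^i)^\top>0.$$

**Assumption 3.** We have $b_0\le|b|\le b_1$ and $\kappa\in K$. The bounds $b_0,b_1>0$ are known, and $K\subset\mathcal K$ is a known compact set with nonempty interior.

**Remark 1.** Stability of $F$ is the usual minimum-phase condition. Positivity of $\Sigma$ means that $(F,g)$ is controllable. This holds at $\kappa=\mathbf e_r$, so it fails only on a proper algebraic set. The set $K$ may be large, the sign of $b$ is unknown, and no stabilizing controller is given.

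By compactness, there are $C_0\ge1$ and $\rho\in(0,1)$ with $\|F^i\|\le C_0\rho^i$ on $K$. Put

$$C_1=C_0(1+1/b_0),\qquad \alpha=\frac{1-\rho}{12C_1}.$$

Let $\psi^0_{n+1}=F\psi_n^0+gw_{n+1}$, $\psi_1^0=0$, be the ideal closed loop, and let $\Delta_n=\psi_n-\psi_n^0$. For every regulator, (2) and Young's inequality give

$$\|\Delta_n\|\le C_1\sum_{k<n}\rho^{n-1-k}|x_k|,\qquad \sum_{k\le n}\|\Delta_k\|^2\le(12\alpha)^{-2}\sum_{k<n}x_k^2.\tag{3}$$

### 2.3 Adaptive Regulation Algorithms

Both regulators use a switching supervisor in the tradition of Mårtensson (1985) and Fu and Barmish (1986). Fix an $(\alpha/b_1)$-net $\kappa^{(1)},\dots,\kappa^{(M)}$ of $K$ and an index $i$, initially $1$. Each time $n$ is of one of three types.

- At a *burst* time, which is scheduled in advance, $u_n$ is a fresh $\mathcal N(0,1)$ draw.
- Any other time with $\|\psi_n\|>\ell_n$ is an *alarm*, and $u_n=-\kappa^{(i)\top}\psi_n$. If then $|y_{n+1}|>2\alpha\|\psi_n\|$, the index $i$ advances cyclically, and the alarm is called a *switch*.
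- All remaining times are *regular*. The algorithms below specify their inputs.

For balanced labels, a small deviation $x_n$ costs $x_n^2$ and gives Fisher information about $2b^2x_n^2\psi_n\psi_n^\top$ on $\kappa$. Information is thus cheapest when $\psi_n$ is large. Algorithm 1 waits for such a time and then makes a one-measurement gradient experiment, as in Spall (1997).

**Algorithm 1 (arbitrary labels).** Fix $a>0$. Divide time into blocks $I_j=\{j^2,\dots,(j+1)^2-1\}$. A burst occupies the first $d$ times of $I_j$ whenever $j=\lfloor i^{3/2}\rfloor$ for an integer $i\ge d$. Let $E_j$ be the set of final times of the bursts before $I_j$. In block $j$, proceed as follows.

*Step 1: Pilot estimates.* Interpreting an empty average as zero, compute $\bar b_j>0$ and $\bar\kappa_j$ from

$$\bar b_j^2=\Pi_{[b_0^2,b_1^2]}\Big(\frac1{2|E_j|}\sum_{k\in E_j}(u_k^2-1)y_{k+1}^2\Big),$$

$$\bar\kappa_j=\Pi_K\Big(\frac1{2\bar b_j^2}\Big(I+\sum_{k\in E_j}\psi_k\psi_k^\top\Big)^{-1}\sum_{k\in E_j}u_ky_{k+1}^2\psi_k\Big).$$

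*Step 2: Feedback gain.* From the pairs recorded in Step 3 of earlier blocks, compute

$$G_j=I+\sum_{i<j}\zeta_i\zeta_i^\top,\qquad\hat\kappa_j=G_j^{-1}\sum_{i<j}\zeta_i\xi_i.$$

Set $\kappa_j=\hat\kappa_j$ if $\|\hat\kappa_j-\bar\kappa_j\|\le j^{-1/4}$, and $\kappa_j=\bar\kappa_j$ otherwise.

*Step 3: Probing.* Put

$$L_j=2(\ell_j-\ell_j^{2/3}),\qquad v_j=\sqrt{L_j}\,\Sigma(\bar\kappa_j)^{1/2}\mathbf e_{1+(j\bmod\nu)},\qquad h_j^2=\frac{a\nu}{\sqrt{2\ell_j}}.$$

At the first regular $\tau\in I_j$ with $\|\psi_\tau-v_j\|\le1$, draw a fair sign $s_j$ and apply the *probe*

$$u_\tau=-\bar\kappa_j^\top\psi_\tau+s_jh_j/\bar b_j.$$

Record

$$\zeta_j=\psi_\tau,\qquad \xi_j=\bar\kappa_j^\top\psi_\tau+\frac{s_j(y_{\tau+1}^2-1)}{2\bar b_jh_j}.$$

If there is no such $\tau$, record $\zeta_j=0$ and $\xi_j=0$. At every other regular $k\in I_j$, apply $u_k=-\kappa_j^\top\psi_k$.

For unbalanced labels we use the identity $\mathbb E[y_{n+1}\mid\mathcal F_n,u_n]=m\beta^{*\top}\phi_n$, on which the first step of Liu, Liu and Guo (2025) rests.

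**Algorithm 2 (unbalanced labels).** Fix $m_0\in(0,1]$. There are no bursts. Let $\mathcal D=\{2^{i^2}:i\ge1\}$ and

$$\Theta=\Big\{\mu'(1,\kappa'^\top)^\top:\ m_0b_0\le|\mu'|\le b_1,\ \|\kappa'\|\le1+\max_{v\in K}\|v\|\Big\}.$$

Let $\theta_n=\mu_n(1,\kappa_n^\top)^\top$ minimize $\sum(y_{k+1}-\theta'^\top\phi_k)^2$ over $\theta'\in\Theta$, where the sum runs over the regular $k<n$. At a regular time $n$, apply

$$u_n=-\kappa_n^\top\psi_n+\mathbb I_{\{n\in\mathcal D\}}.$$

Both algorithms use the data through $O(d^2)$ recursively updated statistics. The set $\Theta$ is a union of two convex sets.

## 3. Main Results

The first theorem needs no probabilistic model for the labels.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) Algorithm 1 with $a=1$ satisfies*

$$R_n\le(2+o(1))\,\nu\sigma^2\sqrt{n/\log n}.$$

*(ii) Fix $\eta\in(0,1)$ and a horizon $n$. Run Algorithm 1 with $a=(2\eta)^{-1/2}$. From block $j_0=\lceil\sqrt{\eta n}\rceil$ on, omit the bursts and probes and keep the gain $\kappa_{j_0}$. Then*

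$$R_n\le\big(\sqrt2(1+\eta)+o(1)\big)\,\nu\sigma^2\sqrt{n/\log n}.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $p$-labels for an unknown $p$ such that $|2p-1|\ge m_0$. Then Algorithm 2 satisfies*

$$R_n\le(1+o(1))\frac{\nu\sigma^2}{(2p-1)^2}\log n .$$

The next theorem shows that these bounds cannot be improved.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $p$-labels. Fix $b$ and a nonempty open set $U\subset K$, and put $R_n^U=\sup_{\kappa\in U}R_n$. Regulators may know $b$, $p$ and $U$. The infima below are over all regulators, including those that depend on $n$.*

*(i) If $p=\frac12$, every fixed regulator satisfies $\limsup_n R_n^U/\gamma_n\ge2\nu\sigma^2$.*

*(ii) If $p=\frac12$, then $\liminf_n\,\inf R_n^U/\gamma_n\ge\sqrt2\,\nu\sigma^2$.*

*(iii) If $p\ne\frac12$, then $\liminf_n\,\inf R_n^U/\log n\ge\nu\sigma^2/(2p-1)^2$.*

Together, the three theorems give the minimax regret for each fixed $p$:

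$$\inf\ \sup_{\beta^*}R_n\ \sim\ (d-1)\sigma^2\times\begin{cases}\sqrt{2n/\log n},&p=\frac12,\\[2pt] (2p-1)^{-2}\log n,&p\ne\frac12.\end{cases}$$

**Remark 2.** The first line is unchanged if the supremum also runs over all labels satisfying Assumption 2. Fair coins are therefore asymptotically least favorable. The admissible labels include Markov labels, state-dependent labels, and $z_n=\operatorname{sgn}x_n$, which gives the system $y_{n+1}=|\beta^{*\top}\phi_n|+w_{n+1}$.

**Remark 3.** Algorithm 2 estimates only $(2p-1)\beta^*$, while Theorem 3 allows $b$ and $p$ to be known. Hence neither estimating the scale of $\beta^*$ nor clustering the data can improve the leading term.

## 4. Proofs of the Main Results

### 4.1 Stability of the supervised loop

**Lemma 1.** *The following statements hold for each of the regulators above.*

*(i) The total number $N$ of switches satisfies $\mathbb Ee^{\lambda N}\le C_\lambda$ for every $\lambda>0$. Moreover, $\max_{k\le n}(\|\psi_k\|+|x_k|)=\tilde O(1)$.*

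*(ii) Suppose that, w.o.p., $|x_k|\le\alpha\|\psi_k\|+C$ at all regular $k\in[n/2,n]$. Then, w.o.p., $n$ is not an alarm.*

*Proof.* (i) Some element of the net gives $|x_k|\le\alpha\|\psi_k\|$. A switch away from it requires $|w_{k+1}|>\alpha\ell_k$. These events are independent and have summable probabilities, so their number $V$ has all exponential moments. Since $N\le M(1+V)$, the first claim follows.

Define $|v|_*=\sup_i\rho^{-i}\|F^iv\|$. Then $\|v\|\le|v|_*\le C_0\|v\|$, and (2) gives

$$|\psi_{k+1}|_*\le\rho|\psi_k|_*+C_1(|x_k|+|w_{k+1}|).$$

Let $W$ be the maximum of $\ell_n$ and the absolute values of all noises and burst inputs in the first $n$ steps. At a regular time $k\le n$ we have $|x_k|\le CW$. At an alarm without a switch we have $|x_k|\le2\alpha\|\psi_k\|+W$. In both cases,

$$|\psi_{k+1}|_*\le\tfrac{1+\rho}2|\psi_k|_*+CW.$$

At bursts and switches, the same inequality holds with $C$ in place of $\frac{1+\rho}2$. Any $T$ consecutive times contain at most $d(\sqrt T+2)$ burst times. Iteration therefore gives, for some $\rho_1<1$,

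$$\|\psi_k\|\le C^{1+N'}\big(\rho_1^{k-k_0}\|\psi_{k_0}\|+W\big),\qquad k_0\le k\le n,\tag{4}$$

where $N'$ counts the switches in $[k_0,k)$. Taking $k_0=1$ and using $|x_k|\le C(\|\psi_k\|+W)$ proves (i).

(ii) W.o.p. we have $N\le\ell_n$ and $\max_{k\le n}\|\psi_k\|\le n$, and all noises and burst inputs in the first $n$ steps are bounded by $\ell_n^{2/3}$. By the hypothesis, (4) then holds within $[n/2,n]$ with $W=\ell_n^{2/3}$.

For large $n$, this range contains a switch-free interval $[k_0,k_1)$ of length at least $\ell_n^2$. If $k_1\le k\le n$ and $[k_0,k)$ is switch-free, then

$$\|\psi_k\|\le C\big(n\rho_1^{\ell_n^2}+\ell_n^{2/3}\big)<\ell_k.$$

So $k$ is not an alarm, and $[k_0,k+1)$ is switch-free. Induction up to $k=n$ proves (ii). ∎

### 4.2 Proof of Theorem 1

**Lemma 2.** *Both $\bar b_j^2-b^2$ and $\bar\kappa_j-\kappa$ are $\tilde O(j^{-1/3})$.*

*Proof.* Whatever the label, $\mathbb E[y_{k+1}^2\mid\mathcal F_k,u_k,z_k]=1+x_k^2$. For $k\in E_j$ it follows that

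$$\mathbb E[\tfrac12(u_k^2-1)y_{k+1}^2\mid\mathcal F_k]=b^2,\qquad \mathbb E[\tfrac12u_ky_{k+1}^2\psi_k\mid\mathcal F_k]=b^2\psi_k\psi_k^\top\kappa.\tag{5}$$

We next show that

$$\mathbb E[\psi_k\psi_k^\top\mid\mathcal F_{k-d+1}]\ge cI.\tag{6}$$

Condition on $\mathcal F_{k-d+1}$ and replace the labels of the burst by a fixed sign pattern. The resulting version of $\psi_k$ is Gaussian. In chronological order, each of its coordinates is a fresh standard Gaussian variable plus an affine function of earlier variables, with bounded linear coefficients. Its covariance thus dominates $AA^\top$ for a bounded unit triangular matrix $A$, and hence dominates $cI$.

The actual $\psi_k$ always equals one of at most $2^d$ such versions. So for a unit vector $v$, the conditional probability of $|v^\top\psi_k|\le t$ is at most $C2^dt$. A small fixed $t$ gives (6).

We have $|E_j|\asymp j^{2/3}$. By Lemma 1(i), the variables in (5) and (6) are $\tilde O(1)$. By Burkholder's inequality, their conditionally centered sums over $E_j$ are $\tilde O(j^{1/3})$. In particular, $\sum_{k\in E_j}\psi_k\psi_k^\top\ge cj^{2/3}I$ w.o.p. Both claims now follow from (5), because a nearest-point map at most doubles the error. ∎

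By Lemma 2 and the truncation in Step 2, w.o.p.

$$\|\bar\kappa_j-\kappa\|\le j^{-1/4},\qquad\|\kappa_j-\kappa\|\le2j^{-1/4}.\tag{7}$$

Lemma 1(ii) then shows that, w.o.p., $I_j$ contains no alarm.

**Lemma 3.** *W.o.p., block $I_j$ contains a probe.*

*Proof.* Let $T=\lceil\ell_j^2\rceil$, and consider the times $t_i=j^2+d+iT$, $i\ge1$, that lie in $I_j$. For large $j$ there are at least $cj/\ell_j^2$ of them. The vectors

$$\Gamma_i=\sum_{t=0}^{T-1}F^tgw_{t_i-t}$$

are i.i.d. $\mathcal N(0,\Sigma_T)$ and independent of $\mathcal F_{j^2}$, where $\|\Sigma_T-\Sigma\|\le C\rho^{2T}$.

Suppose that (7) holds and that $I_j$ contains neither an alarm nor a probe. For large $j$, (2) gives

$$\|\psi_{t_i}-\Gamma_i\|\le C\ell_j(\rho^T+j^{-1/4})\le\tfrac12.$$

Since no probe occurs, $\|\Gamma_i-v_j\|>\frac12$ for every $i$.

The map $\Sigma(\cdot)$ is Lipschitz on $K$, so (7) implies $\|v_j\|^2_{\Sigma_T^{-1}}\le L_j+1$ for large $j$. A lower bound on the Gaussian density near $v_j$ gives

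$$P\big(\|\Gamma_i-v_j\|\le\tfrac12\mid\mathcal F_{j^2}\big)\ge c\,e^{-L_j/2-C\sqrt{\ell_j}}\ge j^{-1}e^{\ell_j^{2/3}/2}.$$

All the trials therefore fail with probability at most $\exp(-c\ell_j^{-2}e^{\ell_j^{2/3}/2})$, which is $O(j^{-q})$ for every $q$. ∎

**Lemma 4.** *We have $\kappa_j-\kappa=\tilde O(j^{-1/2})$ and*

$$b^2\,\mathbb E\|\kappa_j-\kappa\|_\Sigma^2\le(1+o(1))\frac{\nu}{2aj\sqrt{2\ell_j}}.\tag{8}$$

*Proof.* We always have $\|\zeta_i\|\le C\sqrt{\ell_i}$. W.o.p., every block with $\sqrt j\le i<j$ satisfies (7) and contains a probe. The targets cycle through the $\nu$ directions. Hence, w.o.p. and with a deterministic $o(1)$,

$$\Big\|\frac{\nu}{2j\ell_j}G_j-\Sigma\Big\|\le o(1).\tag{9}$$

At the probe of block $j$ we have $x_\tau=b(\delta_j+s_jh_j/\bar b_j)$, where $\delta_j=(\kappa-\bar\kappa_j)^\top\zeta_j$. Thus

$$\mathbb E[s_j(y_{\tau+1}^2-1)\mid\mathcal F_\tau]=2b^2\delta_jh_j/\bar b_j,$$

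and so

$$\xi_j=\kappa^\top\zeta_j+(b^2/\bar b_j^2-1)\delta_j+\varepsilon_j,\qquad \mathbb E[\varepsilon_j\mid\mathcal F_\tau]=0.$$

Put $\delta_j=\varepsilon_j=0$ if there is no probe. The middle term is $\tilde O(j^{-2/3})$ by Lemma 2. Also $\varepsilon_j=\tilde O(1)$, and

$$\mathbb E[\varepsilon_j^2\mid\mathcal F_\tau]\le\frac{\mathbb E[2+4x_\tau^2+x_\tau^4\mid\mathcal F_\tau]}{4\bar b_j^2h_j^2}.$$

Since $h_j\to0$, the right side is $(1+o(1))/(2b^2h_j^2)$ w.o.p. Moreover, $\|\zeta_j\|_{\Sigma^{-1}}^2\le(2+o(1))\ell_j$ w.o.p. The martingale $M_j=\sum_{i<j}\zeta_i\varepsilon_i$ therefore satisfies

$$M_j=\tilde O(j^{1/2}),\qquad \mathbb E\|M_j\|_{\Sigma^{-1}}^2\le(1+o(1))\frac{j\ell_j}{b^2h_j^2}.$$

Now $\hat\kappa_j-\kappa=G_j^{-1}(M_j+\tilde O(j^{1/3}))$. By (9) and $G_j\ge I$, this is $\tilde O(j^{-1/2})$. Hence $\kappa_j=\hat\kappa_j$ w.o.p., and

$$b^2\,\mathbb E\|\kappa_j-\kappa\|_\Sigma^2\le(1+o(1))\Big(\frac\nu{2j\ell_j}\Big)^2\frac{j\ell_j}{h_j^2}.$$

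Substituting $h_j^2$ gives (8). ∎

*Proof of Theorem 1.* Alarms have bounded total expected cost, because w.o.p. there are none in $I_j$. Bursts up to time $n$ cost $\tilde O(n^{1/3})$. The probe in $I_j$ has expected cost at most $(1+o(1))h_j^2$.

For the remaining times of $I_j$, write $\psi_k=\psi_k'+\psi_k''$, where

$$\psi'_k=\sum_{0\le t<k-j^2}F^tgw_{k-t}.$$

This vector is independent of $\kappa_j$, and its covariance is at most $\Sigma$. Lemmas 1 and 4 give $\sum_{k\in I_j}x_k^2=\tilde O(1)$. Hence, by (2),

$$\sum_{k\in I_j}\|\psi_k''\|^2\le C\Big(\|\psi_{j^2}\|^2+\sum_{k\in I_j}x_k^2\Big)=\tilde O(1).$$

By Minkowski's inequality, the expected cost of these times is at most

$$\Big(\sqrt{|I_j|\,b^2\,\mathbb E\|\kappa_j-\kappa\|_\Sigma^2}+Cj^{-1/2}\ell_j^c\Big)^2.\tag{10}$$

By (8), the regular times of $I_j$ cost at most $(1+o(1))(a+a^{-1})\nu/\sqrt{2\ell_j}$ in total. Summing over $j\le\sqrt n$ gives

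$$R_n\le(a+a^{-1}+o(1))\,\nu\gamma_n,$$

which proves (i).

In (ii), the blocks before $j_0$ cost at most $((a+a^{-1})\sqrt\eta+o(1))\nu\gamma_n$. For $j_0\le j\le\sqrt n$ we have $j\asymp j_0$, so Lemma 1(ii) and (10) apply with $\kappa_j=\kappa_{j_0}$. By (8), these blocks cost at most

$$(1+o(1))\frac{n\nu}{2aj_0\sqrt{2\ell_{j_0}}}=\Big(\frac1{2a\sqrt\eta}+o(1)\Big)\nu\gamma_n.$$

For $a=(2\eta)^{-1/2}$, the two coefficients add up to $\sqrt2(1+\eta)$. ∎

### 4.3 Proof of Theorem 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_k$ be $\mathcal F_k$-measurable vectors. Let $\varepsilon_{k+1}$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[e^{\lambda\varepsilon_{k+1}}\mid\mathcal F_k]\le e^{\lambda^2s^2/2}$ for all $\lambda$. Let $V_0>0$ be deterministic, and put $V_n=V_0+\sum_{k<n}X_kX_k^\top$. With probability at least $1-e^{-t}$, for all $n$,

$$\Big\|\sum_{k<n}X_k\varepsilon_{k+1}\Big\|_{V_n^{-1}}^2\le s^2\Big(\log\frac{\det V_n}{\det V_0}+2t\Big).\tag{11}$$

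Put $\mu=mb$, $\theta=m\beta^*\in\Theta$, $e_k=x_k/b$ and $\tilde\kappa_n=\kappa_n-\kappa$. Let

$$\varepsilon_{k+1}=y_{k+1}-\theta^\top\phi_k=w_{k+1}+(z_k-m)x_k.$$

By Hoeffding's lemma, this noise satisfies the condition above with $s^2=1+x_k^2$. Write $\sum'$ for sums over the regular $k<n$. The definition of $\theta_n$ gives

$$Q_n:=\sum{}'\big((\theta_n-\theta)^\top\phi_k\big)^2\le2\sum{}'(\theta_n-\theta)^\top\phi_k\,\varepsilon_{k+1}.\tag{12}$$

We also have the identity

$$(\theta_n-\theta)^\top\phi_k=(\mu_n-\mu)e_k+\mu_n\tilde\kappa_n^\top\psi_k.\tag{13}$$

*Step 1: Bounds up to logarithms.* Apply (11) to the regular times up to $n$, with $X_k=\phi_k$, $V_0=I$ and $s=C\ell_n$. Since $\Theta$ is bounded, (12) gives $\max_{k\le n}Q_k=\tilde O(1)$.

At a regular $k\notin\mathcal D$ we have $\theta_k^\top\phi_k=0$, so

$$m^2x_k^2\le(Q_k+C)\|\phi_k\|^2_{V_k^{-1}}.$$

At regular times $\|\phi_k\|\le C\ell_n$. The matrix determinant lemma therefore gives $\sum'\|\phi_k\|^2_{V_k^{-1}}\le C\ell_n^2\log\det V_n\le C\ell_n^3$. Adding the $O(\sqrt{\ell_n})$ times in $\mathcal D$, we get $\sum'x_k^2=\tilde O(1)$.

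Call an alarm $k$ *exceptional* if it is a switch, or $|w_{k+1}|>\alpha\ell_k$, or $\|\psi_k^0\|>\ell_k/2$. The total number of exceptional alarms has bounded moments of all orders. At every other alarm,

$$\|\Delta_k\|\ge\tfrac12\|\psi_k\|\ge\tfrac12,\qquad |x_k|\le3\alpha\|\psi_k\|\le6\alpha\|\Delta_k\|.$$

By (3), these other alarms account for at most a quarter of $\sum_{k\le n}x_k^2$. Consequently $\sum_{k\le n}x_k^2$, $\sum_{k\le n}\|\Delta_k\|^2$ and the number of alarms up to $n$ are all $\tilde O(1)$.

The matrix $\sum_{k<n}\psi_k^0\psi_k^{0\top}$ has mean $n\Sigma+O(1)$. Its entries are Gaussian quadratic forms of variance $O(n)$, so their centered $L^q$ norms are $O(\sqrt n)$. It follows that

$$\Lambda_n:=\sum{}'\psi_k\psi_k^\top=n\Sigma+\tilde O(\sqrt n).\tag{14}$$

By (13), $\|\tilde\kappa_n\|_{\Lambda_n}^2=\tilde O(1)$, and hence $\tilde\kappa_n=\tilde O(n^{-1/2})$. Lemma 1(ii) shows that, w.o.p., $n$ is regular and

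$$e_n=\mathbb I_{\{n\in\mathcal D\}}-\tilde\kappa_n^\top\psi_n.\tag{15}$$

Thus $\|e_n\|_{L^q}\le\mathbb I_{\{n\in\mathcal D\}}+C_qn^{-1/3}$, and (3) gives

$$\|\psi_n\|_{L^q}\le C_q,\qquad\sum_n\|\Delta_n\|_{L^4}^2/n\le C.\tag{16}$$

*Step 2: Convergence of $\mu_n$.* In this step, call an event *likely* if it fails with probability $O(\ell_n^{-q})$ for every $q$. For regular $k<n$ put

$$X_k=(e_k,\ n^{-1/2}\psi_k^\top)^\top,\qquad\vartheta=(\mu_n-\mu,\ \sqrt n\,\mu_n\tilde\kappa_n^\top)^\top.$$

Then $Q_n=\sum'(\vartheta^\top X_k)^2$. By Step 1, there is a $c$ for which $\|\vartheta\|^2+\sum'\|X_k\|^2\le\ell_n^c$ is likely. With $V_0=\ell_n^{-c}I$, we then have

$$\|\vartheta\|_{V_n}^2\le Q_n+1,\qquad\log(\det V_n/\det V_0)\le d\log(1+\ell_n^{2c}).$$

Split $\varepsilon_{k+1}=\varepsilon'_{k+1}+\varepsilon''_{k+1}$, where $\varepsilon''_{k+1}=(z_k-m)x_k\mathbb I_{\{|e_k|>2\}}$. The first part satisfies the condition of (11) with $s^2=1+4b_1^2$. By (15), $|e_k|\le2$ w.o.p., so $\sum_k(\varepsilon''_{k+1})^2$ has bounded moments of all orders.

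Use (11) with $t=\ell_n^{1/4}$ for the first part, and Cauchy–Schwarz for the second. By (12), it is likely that $Q_n\le C\ell_n^{1/8}\sqrt{Q_n+1}$, and hence that $Q_n\le C\ell_n^{1/4}$.

For large $n$, the set $\mathcal D\cap[n^{1/4},n)$ has at least $c\sqrt{\ell_n}$ elements. W.o.p., each of them is regular and has $e_k\ge\frac12$ and $|\mu_n\tilde\kappa_n^\top\psi_k|\le n^{-1/4}$. By (13),

$$Q_n\ge c\sqrt{\ell_n}\,\big((\mu_n-\mu)^2-8n^{-1/2}\big).$$

Since $\mu_n$ is bounded, the two bounds on $Q_n$ yield

$$\|\mu_n-\mu\|_{L^q}\le C_q\ell_n^{-1/8}.\tag{17}$$

*Step 3: Expansion of the error.* W.o.p. the constraint on $\kappa'$ is inactive. Differentiating the LS criterion in $\kappa'$ then gives

$$\mu_n\Lambda_n\tilde\kappa_n=\sum{}'\psi_k\varepsilon_{k+1}-(\mu_n-\mu)\sum{}'\psi_ke_k.$$

Let $M_n^0=\sum_{k<n}\psi_k^0w_{k+1}$. By Burkholder's inequality and Step 1, $\|M_n^0\|_{L^q}\le C_q\sqrt n$ and $\sum'\psi_k\varepsilon_{k+1}=M_n^0+\tilde O(1)$.

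Suppose that $\|\tilde\kappa_n\|_{L^q}\le C_qn^{-1/2}\ell_n^c$ for all $n$ and $q$, with some $c\ge0$. Then (15) and (16) give $\|\sum'\psi_ke_k\|_{L^q}\le C_q\sqrt n\,\ell_n^c$. Using (14) and (17), we obtain

$$\|\tilde\kappa_n-(\mu n\Sigma)^{-1}M_n^0\|_{L^q}\le C_qn^{-1/2}\ell_n^{c-1/8}.\tag{18}$$

The supposition therefore also holds with $\max(c-\frac18,0)$ in place of $c$. Starting from Step 1, finitely many repetitions establish it, and (18), with $c=0$.

*Step 4: The regret.* Let $n'=n-\lceil\sqrt n\rceil$. Then $\|M_n^0-M_{n'}^0\|_{L^4}=O(n^{1/4})$. The vector $\psi_n^0-F^{n-n'}\psi_{n'}^0$ is independent of $M_{n'}^0$, and its covariance is at most $\Sigma$. Since $\mathbb E\|M^0_{n'}\|^2_{\Sigma^{-1}}\le\nu n$, it follows that

$$\mathbb E(\psi_n^{0\top}\Sigma^{-1}M_n^0)^2\le(1+o(1))\nu n.$$

For $n\notin\mathcal D$, (15) and (18) now give

$$\|x_n\|_{L^2}\le(1+o(1))\sqrt{\frac{\nu}{m^2n}}+Cn^{-1/2}\|\Delta_n\|_{L^4}.$$

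By (16), the last term is square summable. The times in $\mathcal D$ cost $O(\sqrt{\log n})$. Minkowski's inequality completes the proof. ∎

### 4.4 Proof of Theorem 3

**Lemma 5.** *The Fisher information in $x$ of $p\,\mathcal N(x,1)+(1-p)\,\mathcal N(-x,1)$ satisfies*

$$J(x)\le1-(1-m^2)e^{-2x^2}\le m^2+\min(1,2x^2).$$

*Proof.* Let $\mathrm n$ be the standard normal density, and put $t(y)=\cosh xy+m\sinh xy$. The mixture density is $f_x(y)=\mathrm n(y)e^{-x^2/2}t(y)$. Its score is $yZ(y)-x$, where

$$Z(y)=\frac{\sinh xy+m\cosh xy}{t(y)},\qquad 1-Z(y)^2=\frac{1-m^2}{t(y)^2}.$$

The score has mean zero and $\mathbb Ey^2=1+x^2$. Hence

$$J(x)=1-(1-m^2)e^{-x^2/2}\int\frac{y^2\,\mathrm n(y)}{t(y)}\,dy.$$

The average of $1/t(y)$ and $1/t(-y)$ is at least $1/\cosh xy\ge e^{-x^2y^2/2}$. The integral is therefore at least $(1+x^2)^{-3/2}\ge e^{-3x^2/2}$. ∎

As in Ziemann and Sandberg (2022), we bound the regret by a Bayes estimation error and then apply the van Trees inequality (Gill and Levit, 1995). To obtain exact constants, we separate the cost paid at ordinary regressors from the cost paid at large ones.

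*Step 1: The prior.* Fix $\eta\in(0,\frac12)$ and $\kappa_0\in U$, and put $\Sigma_0=\Sigma(\kappa_0)$. Choose a large $H$ and a Lipschitz function $\omega:\mathbb R^\nu\to[0,1]$, vanishing for $\|v\|\ge H/2$, such that

$$\mathbb E[\omega(X)XX^\top]\ge(1-\eta/4)\Sigma_0,\qquad X\sim\mathcal N(0,\Sigma_0).$$

Next choose a ball in $U$ centered at $\kappa_0$, with diameter $\delta\le12\alpha\eta/|b|$. Make it so small that, for all $\kappa$ in it and all large $k$,

$$\Sigma(\kappa)\le(1+\eta)\Sigma_0,\qquad \mathbb E_\kappa[\omega(\psi_k^0)\psi_k^0\psi_k^{0\top}]\ge(1-\eta/2)\Sigma_0.$$

Draw $\kappa$ from a smooth density $\pi$ supported in this ball, with finite Fisher information. From now on, expectations include $\kappa$. Constants may depend on the choices just made, but not on the regulator.

Let $\chi_k=\mathbb I_{\{\|\psi_k\|\le H\}}$, and put

$$A_n=\mathbb E\sum_{k\le n}\chi_kx_k^2,\qquad B_n=\mathbb E\sum_{k\le n}(1-\chi_k)x_k^2,\qquad \bar R_n=A_n+B_n\le R_n^U.$$

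We may assume that $\bar R_n<\infty$. Let $\mathcal Y_t$ be generated by the regulator's random draws and $y_1,\dots,y_t$. Define

$$\check\kappa_t=\mathbb E[\kappa\mid\mathcal Y_t]-\kappa,\qquad D_t=b^2\,\mathbb E\|\check\kappa_t\|_{\Sigma_0}^2.$$

Then $\|\check\kappa_t\|\le\delta$, and $D_t$ is nonincreasing.

*Step 2: Estimation error causes regret.* For $k\in I_j$ and $t=(j+1)^2$, the variables $\chi_k$, $u_k$ and $\psi_k$ are $\mathcal Y_t$-measurable. A conditional second moment dominates the conditional variance, so

$$\mathbb E[\chi_kx_k^2]\ge b^2\,\mathbb E[\chi_k(\check\kappa_t^\top\psi_k)^2].$$

For every $v$ with $\|v\|\le\delta$,

$$\chi_k(v^\top\psi_k)^2\ge(1-\eta)\,\omega(\psi_k^0)(v^\top\psi_k^0)^2-\eta^{-1}\delta^2\|\Delta_k\|^2.$$

When $\chi_k=1$, this follows from Young's inequality. When $\chi_k=0$, the right side is nonpositive, since either $\omega(\psi_k^0)=0$ or $\|\Delta_k\|\ge\|\psi_k^0\|$.

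Given $\kappa$, the entries of $\sum_{k\in I_j}\omega(\psi_k^0)\psi_k^0\psi_k^{0\top}$ are $C\sqrt j$-Lipschitz functions of the noise sequence. By Gaussian concentration, this matrix dominates $(1-\eta)|I_j|\Sigma_0$ except with probability $Ce^{-cj}$.

Sum over the blocks contained in $[1,n]$. By (3) and the choice of $\delta$, the terms containing $\Delta_k$ total at most $\eta\bar R_n$. Hence

$$A_n+\eta\bar R_n\ge(1-\eta)^2\sum_{I_j\subset[1,n]}|I_j|\,D_{(j+1)^2}-C\ge(1-\eta)^3\sum_{t\le n}D_t-C.\tag{19}$$

The last inequality uses $|I_j|/|I_{j+1}|\to1$ and $D_{(j+1)^2}\ge D_t$ for $t\in I_{j+1}$.

*Step 3: Information must be paid for.* Given the regulator's draws, the joint density of $\kappa,y_2,\dots,y_t$ is $\pi(\kappa)\prod_{k<t}f_{x_k}(y_{k+1})$. Its score in $\kappa$ is

$$\mathcal S=\nabla\log\pi(\kappa)+b\sum_{k<t}\psi_k\,\partial_x\log f_{x_k}(y_{k+1}),$$

which is a sum of orthogonal terms. Integration by parts in $\kappa$ gives $\mathbb E[\check\kappa_t^\top\mathcal S]=\nu$. By Cauchy–Schwarz,

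$$\frac{\nu^2}{D_t}\le C+\sum_{k<t}\mathbb E\big[J(x_k)\|\psi_k\|^2_{\Sigma_0^{-1}}\big].\tag{20}$$

The variable $Z_k=\|\psi_k^0\|^2_{\Sigma(\kappa)^{-1}}$ is stochastically dominated by a chi-square variable with $\nu$ degrees of freedom. Also,

$$\|\psi_k\|^2_{\Sigma_0^{-1}}\le(1+\eta)^2Z_k+C\|\Delta_k\|^2.$$

Use Lemma 5, together with $\|\psi_k\|\le H$ when $\chi_k=1$. For every $L\ge0$ we obtain

$$J(x_k)\|\psi_k\|^2_{\Sigma_0^{-1}}\le(1+\eta)^2\Big[m^2Z_k+2L(1-\chi_k)x_k^2+Z_k\mathbb I_{\{Z_k>L\}}\Big]+C\big(x_k^2+\|\Delta_k\|^2\big).$$

Take $L=(1+\eta)\log t$. Then $\mathbb E[Z_k\mathbb I_{\{Z_k>L\}}]\le Ct^{-1/2}$, and (3) and (20) give

$$\frac{\nu^2}{D_t}\le(1+\eta)^3\big(\nu m^2t+2B_t\log t\big)+C\big(\bar R_t+\sqrt t\big).\tag{21}$$

*Step 4: Balanced labels.* Let $m=0$. Put $\lambda=(1-\eta)^3/(1+\eta)^3$ and $B_t'=B_t+\eta\gamma_t$. If $t$ is large and $\bar R_t\le3\nu\gamma_t$, the last term of (21) is at most $2\eta\gamma_t\log t$. Then

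$$(1-\eta)^3D_t\ge\frac{\lambda\nu^2}{2B_t'\log t}.\tag{22}$$

Adding $B_n'$ to (19) gives

$$(1+\eta)\bar R_n+\eta\gamma_n\ge B_n'+(1-\eta)^3\sum_{t\le n}D_t-C.\tag{23}$$

For (ii), we may assume that $\bar R_n\le3\nu\gamma_n$. Since $D_t\ge D_n$, the right side of (23) is at least

$$B_n'+\frac{\lambda\nu^2\gamma_n^2}{2B_n'}-C\ge\sqrt{2\lambda}\,\nu\gamma_n-C.$$

This bound is uniform over regulators. Use $\bar R_n\le R_n^U$, let $n\to\infty$, and then let $\eta\to0$.

For (i), we may assume that $c_*=\limsup_n R^U_n/\gamma_n<3\nu$. Then (22) holds for all large $t$. Put $B_*=\limsup_n B_n'/\gamma_n\in[\eta,\infty)$. Since $\sum_{2\le t\le n}(t\log t)^{-1/2}\sim2\gamma_n$,

$$\liminf_n\ \gamma_n^{-1}(1-\eta)^3\sum_{t\le n}D_t\ge\lambda\nu^2/B_*.$$

Divide (23) by $\gamma_n$ and take the upper limit. This yields

$$(1+\eta)c_*+\eta\ge B_*+\lambda\nu^2/B_*\ge2\sqrt\lambda\,\nu.$$

Letting $\eta\to0$ proves (i).

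*Step 5: Unbalanced labels.* Let $m\neq0$. We may assume that $\bar R_n\le2\nu m^{-2}\log n$. Uniformly for $\log^3n\le t\le n$, (21) gives

$$D_t\ge\frac{(1-o(1))\,\nu}{(1+\eta)^3m^2t}.$$

By (19), $(1+\eta)\bar R_n\ge(\lambda-o(1))\nu m^{-2}\log n$. Letting $n\to\infty$ and then $\eta\to0$ proves (iii). ∎

**Remark 4.** The timing of the probes is essential. Let $p=\frac12$, and suppose that a regulator satisfies $\mathbb E_\kappa\sum_{k\le n}x_k^2\|\psi_k\|^2\le CR_n$ on $U$. This means that its cost is not concentrated at large regressors. Lemma 5 and (20) give $D_n\ge c/(1+\bar R_n)$, and (19) then forces $R_n^U\ge c\sqrt n$ for large $n$.

## 5. An Example

Consider

$$y_{n+1}=z_nb(u_n+\kappa y_n)+w_{n+1},\qquad\sigma=1.$$

Here $\nu=1$, $F=0$ and $\Sigma=1$, so $K$ can be any nondegenerate compact interval. Near time $n$, Algorithm 1 with $a=1$ probes about once every $2\sqrt n$ steps. It does so when $y_n\approx\sqrt{\log n}$, and the probe has size $|x_n|\approx(\log n)^{-1/4}$. The optimal leading terms are as follows.

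| Labels | Horizon known | Horizon unknown |
|---|---|---|
| $p=1$ | $\log n$ | $\log n$ |
| $p=0.6$ | $25\log n$ | $25\log n$ |
| $p=0.5$, or adversarial | $\sqrt{2n/\log n}$ | $2\sqrt{n/\log n}$ |

These values follow from Theorems 1–3 and are not simulation results. The relative errors in our bounds decay slowly, so the table should not be read as a prediction for moderate $n$.

## 6. Concluding Remarks

We have determined the exact first-order cost of hidden labels in the minimum-variance regulation of a symmetric MLR. A known imbalance preserves the logarithm law and changes only its constant. Without imbalance, information has to be bought by probing. The large excursions of the Gaussian noise reduce its price, which leads to the order $\sqrt{n/\log n}$.

Our regulators use a known noise variance and a known compact parameter set, and the supervisor's net can be exponentially large in $d$. Algorithm 2 also needs a lower bound on $|2p-1|$. It remains open whether one regulator can attain both laws without that knowledge, and how the balanced law changes with the tails of the noise.
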